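\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xcolor}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\DeclareMathOperator{\tp}{top}

\begin{document}

\begin{center}
{\huge \bf Coloring Graphs of Bounded Treewidth\\[2mm] in Massively Parallel Computation}

\vspace{8mm}
Claude. Autonomous unpublished manuscript

\vspace{8mm}
\begin{minipage}{13.5cm}
\begin{center}\textbf{Abstract}\end{center}
For every fixed $k$, we give a deterministic $O(\log\log n)$ time algorithm that colors graphs of treewidth $k$ with $k+2$ colors in the low-space Massively Parallel Computation (\mpc) model with linear global memory. Degrees are arbitrary, no tree decomposition is given, and each node may have its own list of $k+2$ colors. The case $k=1$ contains the tree coloring problem of Latypov and Uitto, which Grunau et al.\ [DISC'23] solved within the same bounds. The number of colors is optimal for every $k$: under the 1 vs.\ 2 cycle conjecture, $k+1$ colors cannot be achieved in $o(\log n)$ time. Our main tool is an analogue of rake-and-compress for treewidth $k$, whose compress operation we justify with the polynomial method. It also gives $(k+2)$-list-coloring in $O(\log n)$ \local rounds, even if only the balls of radius $C_k\log n$ have treewidth at most $k$, for a constant $C_k$. For $k\ge4$, the best previous bound that we know of in polylogarithmic \local time is $2k$ colors.
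\end{minipage}
\end{center}

\vspace{6mm}
\section{Introduction}

A graph that is too large for one computer has to be spread over many, and the cost of processing it is then governed by how often the computers communicate. Two models of this cost are relevant here. The \local model of Linial \cite{linial} measures how far information has to travel in the graph. The Massively Parallel Computation (\mpc) model \cite{ksv,gsz} lets any two machines talk to each other, but limits how much of the graph each of them can hold.

Coloring trees has been a test problem in both models. Every tree is 2-colorable, but finding a 2-coloring is a global task. With one spare color, the problem takes only $O(\log n)$ rounds in \local and $O(\log\log n)$ rounds in \mpc. Graphs of treewidth $k$ need $k+1$ colors in the worst case, and we show that one spare color has the same effect on them.

\subsection{The \mpc Model}

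The input is a graph with $n$ nodes and $m$ edges, distributed arbitrarily over a set of machines. Node IDs and colors fit in words of $O(\log n)$ bits. In the \emph{low-space} model, each machine has $O(n^\delta)$ words of \emph{local memory}, where $\delta\in(0,1)$ is any fixed constant. In each synchronous round, a machine computes freely on its data and exchanges $O(n^\delta)$ words with other machines. The \emph{global memory} is the memory of all machines together. It is \emph{linear} if it is $O(n+m)$, which is $O(n)$ for our graphs.

Sorting and prefix sums take $O(1)$ rounds deterministically \cite{goodrich,gsz}. We use their standard consequences without further comment. These are removing duplicates, aggregating values by key, copying records to all places that request them, and packing groups of $O(n^\delta)$ words so that each group lies on one machine. Each takes $O(1)$ rounds and global memory linear in the size of its input and output.

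In the \local model, every node is a processor that knows $n$ and exchanges messages of any size with its neighbors in each round.

\subsection{Related Works}

In low-space \mpc, Ghaffari, Grunau and Jin \cite{ggj} gave a randomized $O(\log\log n)$ time algorithm for 4-coloring trees. Latypov and Uitto \cite{lu} obtained 3 colors deterministically in $O(\log^2\log n)$ time by speeding up the rake-and-compress decomposition \cite{mr,cp}. Grunau et al.\ \cite{glmpu} improved the time to $O(\log\log n)$, still with linear global memory. Beyond forests, the published results are stated in terms of the arboricity $\alpha$, which can be $k$ for treewidth $k$. Ghaffari and Grunau \cite{gg} use $O(\alpha\log\log n)$ colors in $\mathrm{poly}(\log\log n)$ randomized time. Mitrovi\'c, Pan and Sheu \cite{mps} trade time against palette size, with more than $2\alpha$ colors throughout.

In \local, Barenboim and Elkin \cite{be} use $\lfloor(2+\varepsilon)\alpha\rfloor+1$ colors in $O(\alpha\log n)$ time. Aboulker et al.\ \cite{abbe} use lists of size $2\alpha$ in $O(\log^3n)$ time, for fixed $\alpha\ge2$. Fewer colors are known to suffice in special classes. Following Konrad and Zamaraev \cite{kz}, Bousquet et al.\ \cite{bfhr} color chordal graphs of clique number $\omega$ with $\omega+1$ colors in $O(\omega\log n)$ time. This gives our \local bound for ordinary coloring when the bags of a tree decomposition are visible in the input as cliques. Postle \cite{postle} 5-list-colors planar graphs in $O(\log n)$ time by repeatedly deleting small subgraphs to which every coloring extends. We follow this scheme and borrow his word \emph{pocket}.

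Moore, Postle and Turner \cite{mpt} ask whether a graph is $t$-colorable whenever its balls of a suitable logarithmic radius have no $K_t$ minor. They prove this local version of Hadwiger's conjecture for $t\le5$, with lists and with an $O(\log n)$ time \local algorithm. Graphs of treewidth $k$ have no $K_{k+2}$ minor, so their work covers the cases $k\le3$ of our \local results.

Lower bounds in \mpc usually rest on the \emph{1 vs.\ 2 cycle conjecture}. It states that no randomized low-space algorithm with polynomial global memory distinguishes one cycle of length $n$ from two cycles of length $n/2$ in $o(\log n)$ time. Under this conjecture, deterministic component-stable algorithms need $\Omega(\log\log n)$ time to color forests with any constant number of colors \cite{gku,cdp}.

\subsection{Preliminaries and Notations}

Graphs are finite and simple. We write $N_H(v)$ for the set of neighbors of $v$ in $H$, and $d_H$ for distance. The \emph{ball} $N_H^r(v)$ is the set of nodes at distance at most $r$ from $v$, and $N^r_H(K)$ is the union of these balls over $v\in K$. We drop the subscript when the graph is clear. For a weight function $w$, we write $w(X)=\sum_{x\in X}w(x)$. Throughout, $k\ge1$ is fixed, and hidden constants may depend on $k$ and $\delta$.

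A \emph{tree decomposition} is a tree of node sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The \emph{treewidth} is at most $k$ if all bags can be chosen of size at most $k+1$. This property passes to subgraphs. We need four standard facts.

\begin{lemma}\label{lem:tw}
Let $H$ be a graph of treewidth at most $k$ with $N\ge1$ nodes.
\begin{enumerate}
\item[(a)] $H$ has at most $kN$ edges and has a node of degree at most $k$.
\item[(b)] If $N>k$, then $H$ has a tree decomposition with $N-k$ bags, all of size $k+1$, in which adjacent bags share exactly $k$ nodes.
\item[(c)] There is a rooted forest on $V(H)$ of depth $O(\log (N+1))$ such that every connected node set of $H$ contains an ancestor of all its members. Here a node counts as its own ancestor.
\item[(d)] For every $B\ge1$, one can delete at most $(k+1)N/B$ nodes so that every remaining component has at most $B$ nodes.
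\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), see \cite{bodlaender}. The forest in (c) is an elimination forest \cite{bghk}. For (d), root a tree decomposition. While more than $B$ nodes are left, take a lowest bag whose subtree contains more than $B$ of them, delete the nodes of this bag, and set the other nodes of the subtree aside. This happens at most $N/B$ times. Each component that is set aside lies in the subtree of one child, so it has at most $B$ nodes.
\end{proof}

\begin{remark}\label{rem:sim}
A machine that stores an induced subgraph containing $N^{t+1}(v)$, with the IDs and inputs of its nodes, can compute the output of $v$ in any deterministic $t$-round \local algorithm.
\end{remark}

\subsection{Coloring and List Coloring}

Given a list $L(v)$ of colors for each node, an \emph{$L$-coloring} picks a color from each list so that adjacent nodes get different colors. In the \emph{$q$-list-coloring} problem all lists have size $q$, and in $q$-coloring they are also equal. The \emph{graph polynomial} of $H$ is the product of $x_v-x_u$ over all edges $\{u,v\}$, taken over $\mathbb Q$ and defined up to sign.

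\begin{theorem}[Alon and Tarsi \cite{at}]\label{thm:at}
If a monomial $\prod_v x_v^{d_v}$ has a nonzero coefficient in the graph polynomial of $H$, and $|L(v)|>d_v$ for all $v$, then $H$ has an $L$-coloring.
\end{theorem}

\section{Our Contributions and Roadmap}

We determine how many colors a fast algorithm needs on graphs of treewidth $k$.

\vspace{1mm}
\fcolorbox{black}{black!2}{\begin{minipage}{0.97\textwidth}
\textbf{Coloring.} For every fixed $k$, graphs of treewidth at most $k$ can be $(k+2)$-list-colored deterministically in $O(\log\log n)$ time in low-space \mpc with linear global memory, and in $O(\log n)$ time in \local. Under the 1 vs.\ 2 cycle conjecture, low-space \mpc cannot $(k+1)$-color them in $o(\log n)$ time. (Theorems \ref{thm:local}, \ref{thm:mpc}, \ref{thm:lower})
\end{minipage}}
\vspace{1mm}

Theorem \ref{thm:balls} extends the \local result to graphs in which only the balls of radius $C_k\log n$ have treewidth at most $k$. For every $t\ge3$, this answers the question of Moore, Postle and Turner in the special case where the balls have treewidth at most $t-2$. Our \mpc runtime equals the conditional lower bound for component-stable algorithms, although our algorithm is not itself component-stable. We do not optimize the dependence on $k$.

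On trees, rake-and-compress removes nodes of degree at most 2, and three colors suffice to put them back greedily. This fails for $k\ge2$. In the $k$th power of a long path, all but $2k$ nodes have degree $2k\geq k+2$, so almost no node can be put back greedily. We instead remove entire pieces of constant size from the paths of a tree decomposition. The main step is to show that, with lists of size $k+2$, any colors at the two ends of a suitable piece can be joined through its interior (Lemma \ref{lem:tube}). With a common palette, one can use the spare color to permute the other colors. Lists have no such symmetry, so we follow a coefficient of the graph polynomial along the piece and use its degree as a potential. The closest use of Theorem \ref{thm:at} that we know of is by Prowse and Woodall \cite{pw}, for powers of cycles. A tree decomposition of the whole input appears only in the analysis.

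Section \ref{sec:local} develops the decomposition and the \local algorithm. Section \ref{sec:mpc} speeds this algorithm up exponentially in \mpc and proves the lower bound.

\section{\local Algorithm}\label{sec:local}

The algorithm first peels the graph into layers (Section \ref{sec:peel}) and then colors the layers in reverse order (Section \ref{sec:color}).

\begin{theorem}\label{thm:local}
For every fixed $k$, graphs of treewidth at most $k$ can be $(k+2)$-list-colored deterministically in $O(\log n)$ \local rounds.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:peel} with $Z=\emptyset$ and a large enough $T=O(\log n)$, so that no node remains. Then apply Lemma \ref{lem:color}.
\end{proof}

\subsection{Decomposition}

Fix the constants $M=\binom{k+1}{2}+2$ and $s=M^k$.

\begin{definition}[Pocket]
A nonempty node set $Y$ is \emph{removable} in a graph $H$ if $H[Y]$ has an $L$-coloring whenever $|L(v)|\ge k+2-|N_H(v)\setminus Y|$ for all $v\in Y$. A \emph{pocket} is a connected removable set with at most $s$ nodes.
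\end{definition}

Every component of a removable set is removable. A node of a pocket $Y$ has at most $k+1$ neighbors outside $Y$, as otherwise its list could be empty. Its degree is therefore at most $k+s$. Whether $Y$ is a pocket depends only on $H[Y]$ and on the degrees of its nodes in $H$.

A single node of degree at most $k+1$ is a pocket, and removing it plays the role of rake. The role of compress is played by the following graphs.

\begin{definition}[Tube]
A \emph{$j$-tube} is built as follows. Start with a \emph{front} of $j\geq1$ nodes, one on each of $j$ \emph{tracks}. A \emph{step} on a track creates a new node and joins it to all $j$ nodes of the front. The new node then replaces the front node on that track, which \emph{retires}. The nodes of the first and the last front are the \emph{end nodes}, and all others form the \emph{interior}. A \emph{sweep} is a sequence of consecutive steps that uses every track at least once.
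\end{definition}

\begin{lemma}\label{lem:tube}
Let $\Gamma$ be a $j$-tube whose steps can be divided into at least $\binom{j+1}{2}+2$ sweeps. Let $Y$ be its interior, and let $e(v)$ be the number of end nodes adjacent to $v$. Then $\Gamma[Y]$ has an $L$-coloring whenever $|L(v)|\ge j+2-e(v)$ for all $v\in Y$.
\end{lemma}

\begin{proof}
Let $q=j+2$. Give each $v\in Y$ a variable $x_v$, and set $x_v=0$ for end nodes. Let $F$ be the product of $x_v-x_u$ over all edges $\{u,v\}$ that meet $Y$, where $v$ is the endpoint created later. Up to sign, $F$ is the graph polynomial of $\Gamma[Y]$ multiplied by $\prod_{v\in Y}x_v^{e(v)}$.

The \emph{reduction} of a polynomial is obtained by erasing every monomial in which some exponent is at least $q$. We write $f\equiv g$ if $f$ and $g$ have the same reduction. This is congruence modulo the ideal generated by the $q$th powers of the variables. By Theorem \ref{thm:at}, it suffices to prove that $F\not\equiv0$.

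Let $t_1$ be the number of steps in the first sweep, and let $t_2$ be the number of steps before the last sweep. After $t$ steps, where $t_1\le t\le t_2$, the front is a clique of interior nodes. Let $V$ be its graph polynomial, which is a Vandermonde polynomial of degree $\binom j2$. Let $F_t$ be the product of the factors of $F$ created in the first $t$ steps, viewed as a polynomial in the retired variables. These variables occur in no later factor.

A \emph{state} at time $t$ is a nonzero polynomial $P$ in the front variables that is the reduction of the coefficient of $\mu$ in $F_t$, for some monomial $\mu$ in the retired variables with all exponents below $q$. Since $F_t$ is homogeneous and divisible by $V$, every state is homogeneous and satisfies $P\equiv VS$ for some homogeneous $S$. Hence $\deg P\ge\binom j2$, with equality only if $P$ is a constant multiple of $V$. We construct a state at time $t_2$ for which equality holds.

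\emph{First sweep.} Each new node has $j$ earlier neighbors. Order the monomials lexicographically, with later variables being larger. The leading monomial of $F_{t_1}$ is then the product of $x_v^j$ over all new nodes. Let $\mu$ be its retired part. The coefficient of $\mu$ contains the product of $x_v^j$ over the front, so we get a state of degree $j^2$.

\emph{Middle sweeps.} Let $P$ be a state at a time $t<t_2$. Suppose that the next step replaces the variable $x$ by $y$, and let $z_1,\dots,z_{j-1}$ be the other front variables. Put
\[
R=\mathbb Q[z_1,\dots,z_{j-1}]/(z_1^q,\dots,z_{j-1}^q),\qquad
\pi(x)=\prod_{i=1}^{j-1}(x-z_i),\qquad
P=\sum_{i=0}^{j+1}p_ix^i,
\]
where the $p_i$ are reduced polynomials in $z_1,\dots,z_{j-1}$. We have $F_{t+1}=F_t\cdot(y-x)\pi(y)$. So for any $i<q$, the reduction of the coefficient of $x^i$ in $P\cdot(y-x)\pi(y)$ is a state at time $t+1$, provided that it is nonzero. There are two cases.
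\begin{enumerate}
\item[(i)] $\deg_xP\ge j$. The coefficient of $x^{j+1}$ is $(p_{j+1}y-p_j)\pi(y)$. It is nonzero in $R[y]$, since the first factor is nonzero and $\pi$ is monic. Its degree in $y$ is below $q$, so its reduction is nonzero. This gives a state of degree $\deg P-1$.
\item[(ii)] $\deg_xP\le j-1$. By Claim \ref{cl:div} below, $P$ is a multiple of $\pi(x)$ in $R[x]$. As $\pi$ is monic of degree $j-1$, we get $P\equiv p_{j-1}\pi(x)$. The coefficient of $x^j$ is $-p_{j-1}\pi(y)$. So $-P$, with $x$ renamed to $y$, is a state.
\end{enumerate}
We follow these states, whose degree never increases. Suppose that case (ii) occurs at every step of some sweep. As a polynomial with one variable per track, $P$ then stays the same up to sign. Every track is used, so $P$ has degree at most $j-1$ in every variable. For each choice of $x$, both sides of $P\equiv p_{j-1}\pi(x)$ now have all exponents at most $j$, and so they are equal as polynomials. Thus $P$ is divisible by the difference of any two front variables, and hence by $V$. Since $V$ has degree $j-1$ in every variable, $P$ is a constant multiple of $V$.

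It follows that each middle sweep lowers the degree until it reaches $\binom j2$. There are at least $\binom{j+1}2=j^2-\binom j2$ middle sweeps. So at time $t_2$ we have a state $\gamma V$ with a constant $\gamma\ne0$.

\emph{Last sweep.} Write $F=F_{t_2}E$. The monomial $\mu$ of our last state has a coefficient in $F$ that is congruent to $\gamma VE$. It remains to show that $VE\not\equiv0$. Assign each edge that contributes a factor to $VE$ to the endpoint that retires first. When a node retires, its neighbors that have not yet retired are exactly the $j$ nodes of the new front. So each node $u$ that retires in the last sweep is assigned $j$ factors. Order the monomials lexicographically, now with variables that retire earlier being larger. The leading monomial of $VE$ is $\prod_ux_u^j$, and it survives the reduction.
\end{proof}

\begin{claim}\label{cl:div}
In the notation above, every state $P$ is a multiple of $\pi(x)$ in $R[x]$.
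\end{claim}

\begin{proof}
This is trivial for $j=1$. Otherwise write $V=V'\pi(x)$, where $V'$ is, up to sign, the Vandermonde polynomial of $z_1,\dots,z_{j-1}$. In $R[x]$, the state $P$ is obtained from $V'\pi(x)S$ by dropping the terms of degree at least $q$ in $x$. As $V'$ does not involve $x$, we have
\[
P=V'\pi(x)S-x^qV'U\qquad\text{for some }U\in R[x].
\]
Consider the $j\times j$ determinant with rows $(1,z,\dots,z^{j-2},z^q)$ for $z=z_1,\dots,z_{j-1},x$. It vanishes when $x=z_i$, so it is divisible by $\pi(x)$ as a polynomial over $\mathbb Q$. Expanding along the last column shows that it equals $\pm x^qV'$ in $R[x]$. Hence both terms in the expression for $P$ are multiples of $\pi(x)$.
\end{proof}

We next show that pockets are plentiful. Nodes of high degree need no special treatment, since they end up on tracks that do not move or among the end nodes.

\begin{lemma}\label{lem:many}
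Every $N$-node graph $H$ of treewidth at most $k$ has at least $N/(4s)$ pairwise disjoint pockets.
\end{lemma}

\begin{proof}
If $1\le N\le2k+2\le4s$, one node of degree at most $k$ suffices. Otherwise take the tree decomposition of Lemma \ref{lem:tw}(b), which has more than $N/2$ bags. Let $\lambda$ be its number of leaves. Fewer than $\lambda$ bags have degree at least 3, and the bags of degree 2 form fewer than $2\lambda$ maximal paths. Cut each path into \emph{segments} of $s$ bags, with at most $s-1$ bags left over. If there are $\sigma$ segments, then
\[
N/2\le 2\lambda+2\lambda(s-1)+\sigma s\le2s(\lambda+\sigma).
\]
It is thus enough to find, for every leaf and every segment, a pocket whose nodes occur in no bag outside it. A leaf bag has a node that occurs in no other bag. This node has degree at most $k$, so it is a pocket.

Consider a segment $\beta_1,\dots,\beta_s$ with neighboring bags $\beta_0$ and $\beta_{s+1}$, and let $K_i=\beta_i\cap\beta_{i+1}$. If $K_{i-1}=K_i$ for some $i\in\{1,\dots,s\}$, then the node of $\beta_i\setminus K_i$ occurs in no other bag, and we are done as before. Otherwise $K_i$ arises from $K_{i-1}$ by replacing one node with a new node $v_i$, and $\beta_i=K_{i-1}\cup\{v_i\}$. The segment therefore describes $s$ steps of a $k$-tube with fronts $K_0,\dots,K_s$.

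Apply Claim \ref{cl:word} to the sequence of tracks of these steps. It gives consecutive steps $a+1,\dots,b$ that use a set of $j\ge1$ tracks and split into $M$ sweeps of those tracks. These steps and tracks form a $j$-tube $\Gamma$, while the $k-j$ front nodes on the other tracks stay fixed. The interior $Y=\{v_{a+1},\dots,v_b\}\setminus K_b$ of $\Gamma$ is nonempty and has at most $s$ nodes. Its nodes occur only in $\beta_{a+1},\dots,\beta_b$.

Every edge of $H$ that meets $Y$ lies in one of these bags. So it is an edge of $\Gamma$, or it leads to one of the fixed nodes. Hence $H[Y]\subseteq\Gamma[Y]$, and every $v\in Y$ satisfies
\[
k+2-|N_H(v)\setminus Y|\ \ge\ k+2-(k-j)-e(v)\ =\ j+2-e(v).
\]
By Lemma \ref{lem:tube}, $Y$ is removable in $H$, and any of its components is a pocket.
\end{proof}

\begin{claim}\label{cl:word}
Every word of length $M^i$ with at most $i\ge1$ distinct letters contains $M$ consecutive nonempty blocks that all have the same set of letters.
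\end{claim}

\begin{proof}
Split the word into $M$ blocks of equal length. If each contains every letter of the word, we are done, and this is always so for $i=1$. Otherwise apply induction to a block that misses a letter.
\end{proof}

\subsection{Decomposition Stage}\label{sec:peel}

The input is a graph $H$, a number $T$ and a set $Z$ of \emph{frozen} nodes, which are never removed. Frozen nodes are needed only in Section \ref{sec:mpc}.

\begin{enumerate}
\item Set $H_1=H$. For $i=1,\dots,T$, perform the following \emph{peeling step}.
\begin{enumerate}
\item Let \emph{layer} $V_i$ be the union of all pockets of $H_i$ that are disjoint from $Z$. Each $v\in V_i$ records one such pocket $Y_v$ that contains it.
\item Set $H_{i+1}=H_i-V_i$.
\end{enumerate}
\end{enumerate}
We call $H_{T+1}$ the \emph{remainder}.

\begin{lemma}\label{lem:peel}
If each node is given its degree in $H$, the decomposition stage takes $O(T)$ \local rounds on $H-Z$. If $H$ has $N$ nodes and treewidth at most $k$, then the remainder has at most $\max\{8s|Z|,\ (1-\frac1{8s})^TN\}$ nodes.
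\end{lemma}

\begin{proof}
A node can find its pockets from the current degrees and edges within distance $s$ in $H_i-Z$, so a step takes $O(1)$ rounds. Suppose that $H_i$ has $N_i>8s|Z|$ nodes. By Lemma \ref{lem:many}, at least $N_i/(4s)-|Z|\ge N_i/(8s)$ disjoint pockets avoid $Z$, and all of them are removed.
\end{proof}

\subsection{Coloring Stage}\label{sec:color}

Suppose that all lists have size $k+2$ and that the remainder is already colored from its lists.

\begin{enumerate}
\item Every node in a layer deletes from its list the colors of its neighbors in the remainder.
\item In all layers in parallel, divide $V_i$ into $O(1)$ classes so that distinct nodes of one class are at distance more than $2s$ in $H[V_i]$.
\item For $i=T,\dots,1$, go through the classes of $V_i$. Each node $v$ of the current class erases any colors on $Y_v$, and then colors all of $Y_v$ without conflict with its colored neighbors.
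\end{enumerate}

\begin{lemma}\label{lem:color}
The coloring stage extends the coloring of the remainder to a list coloring of $H$ in $O(T+\log^*n)$ \local rounds. After Step 1, only nodes in the layers communicate.
\end{lemma}

\begin{proof}
The graph $H[V_i]$ has maximum degree at most $k+s$. Step 2 therefore takes $O(\log^*n)$ rounds with Linial's algorithm \cite{linial}, run on the $2s$th power of this graph.

Each $Y_v$ is a connected subset of the layer of $v$ with at most $s$ nodes. So pockets handled at the same time are disjoint and nonadjacent. While layer $i$ is handled, all colored nodes belong to $H_i$. Hence at most $|N_{H_i}(u)\setminus Y_v|$ of the original $k+2$ colors are unavailable to a node $u\in Y_v$, and $Y_v$ can be colored because it is removable in $H_i$. A node that has a color still has one after any later recoloring. Each class takes $O(1)$ rounds.
\end{proof}

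\subsection{Graphs of Locally Small Treewidth}

\begin{theorem}\label{thm:balls}
For every $k$ there is a constant $C_k$ with the following property. If every ball of radius $C_k\log n$ in an $n$-node graph $G$ induces a graph of treewidth at most $k$, then $G$ can be colored from any lists of size $k+2$. Such a coloring can be found deterministically in $O(\log n)$ \local rounds.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(8s)$ and let $H$ be an induced subgraph of $G$ with $N$ nodes. Partition $H$ by ball growing. Pick a node $v$ of the remaining graph, take the least $r$ such that $|N^{r+2}(v)|\le(1+\varepsilon)|N^r(v)|$ in that graph, and split off $N^{r+1}(v)$ as a part. Since $r=O(\log n)$, each part has treewidth at most $k$ if $C_k$ is large enough.

Whenever a part is split off, mark the nodes of $N^{r+2}(v)\setminus N^r(v)$. This marks at most $\varepsilon N$ nodes, including both ends of every edge between parts. By Lemma \ref{lem:many}, the parts have at least $2\varepsilon N$ disjoint pockets in total. At least $\varepsilon N$ of these contain no marked node, and so they are pockets of $H$. Thus $O(\log n)$ peeling steps exhaust $G$. Lemma \ref{lem:color}, which does not use treewidth, gives the coloring.
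\end{proof}

The bound $k+2$ is tight here. Consider the $k$th power of a long cycle whose length is not divisible by $k+1$. Its balls of logarithmic radius have treewidth $k$, but a $(k+1)$-coloring would have to repeat $k+1$ distinct colors periodically around the cycle.

\section{\mpc Algorithm}\label{sec:mpc}

We now run both stages exponentially faster. Section \ref{sec:cover} shows how to collect neighborhoods, and Sections \ref{sec:mpcpeel} and \ref{sec:mpccolor} use them for the two stages. We assume that $n$ is large and put $B=\lfloor n^{\delta/8}\rfloor$.

\begin{theorem}\label{thm:mpc}
For every fixed $k$ and $\delta\in(0,1)$, graphs of treewidth at most $k$ can be $(k+2)$-list-colored deterministically in $O(\log\log n)$ \mpc rounds, with $O(n^\delta)$ words of local memory and $O(n)$ words of global memory.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:mpcpeel} and \ref{lem:mpccolor}.
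\end{proof}

\subsection{Shared Exponentiation}\label{sec:cover}

In ordinary graph exponentiation \cite{lw}, every node stores its own ball and repeatedly doubles the radius. A single ball may then exceed local memory, and all balls together may exceed global memory. We handle the first problem by freezing a few separator nodes. We handle the second by letting many nodes share one subgraph that contains all of their balls, as in the sparse covers of Awerbuch and Peleg \cite{ap}.

\begin{definition}[Cover]
An \emph{$r$-cover} of a graph $H$ is a family of subgraphs, called \emph{clusters}, with at most $B$ nodes each. Every node $v$ is assigned a \emph{home} cluster $C$ such that $N_C^r(v)=N_H^r(v)$.
\end{definition}

Suppose that we have elements with positive integer weights $w$ and a family of nonempty sets of elements. We call $p\ge w$ a \emph{priority function} if every set $A$ of the family contains an element $a$ with $p(a)\ge w(A)$. For any nonempty set $A$ of elements, $\tp(A)$ is its element of largest priority, with ties broken by ID. This is a deterministic version of Cohen's rule of representing a set by its element of least random rank \cite{cohen}.

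Let $H$ be an $N$-node subgraph of the input, and let $2\le r=O(\log n)$. All priorities below are computed with Lemma \ref{lem:priority}.

\begin{enumerate}
\item Let $Z$ be the set of nodes of degree at least $B$ in $H$. The stars around the nodes of $H-Z$ form a 1-cover of $H-Z$.
\item For $\rho=1,2,4,\dots$ while $\rho<r$, turn the $\rho$-cover of $H'=H-Z$ into a $2\rho$-cover as follows. All balls and degrees refer to $H'$.
\begin{enumerate}
\item Give each node the weight $w_0(v)=\deg(v)+1$, and compute priorities for the family of balls $N^\rho(v)$. The \emph{label} of $v$ is $c(v)=\tp(N^\rho(v))$. For each label $a$ in use, let $K_a=c^{-1}(a)$ and $X_a=N^\rho(K_a)$. Each node computes
\[
\Lambda(v)=\{c(u):u\in N^\rho(v)\}=\{a:v\in X_a\}.
\]
\item Give each label the weight $w_1(a)=w_0(X_a)$, and compute new priorities for the family of sets $\Lambda(v)$. Let $c'(v)=\tp(\Lambda(v))$. For each label $b$, form
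\[
X'_b=\bigcup_{v:\,c'(v)=b}\ \bigcup_{a\in\Lambda(v)}X_a .
\]
\item Collect each graph $H'[X'_b]$ on one machine, apply Lemma \ref{lem:tw}(d) to it, and add all deleted nodes to $Z$. The new clusters are the components of the graphs $H'[X'_b]-Z$. The home of $v\notin Z$ is its component in $H'[X'_{c'(v)}]-Z$.
\end{enumerate}
\end{enumerate}

The next lemma bounds the memory used in Steps 2a and 2b. Its last step is the charging argument of Chiba and Nishizeki \cite{cn}.

\begin{lemma}\label{lem:merge}
Let $H'$ have at most $n$ nodes and treewidth at most $k$, and let $\rho\ge1$. For each $a$ in an index set $\mathcal A$, let $K_a$ be a nonempty subset of a connected node set $D_a$. Assume that each node lies in at most $\rho+1$ of the sets $D_a$, and that all sets $\Lambda(v)=\{a:d(v,K_a)\le\rho\}$ are nonempty. If $p$ is a priority function for these sets and weights $w$, then
\[
\sum_{b\in\mathcal A}w\Big(\bigcup_{v:\,\tp(\Lambda(v))=b}\Lambda(v)\Big)=O(\rho^2\log^2n)\cdot p(\mathcal A).
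\]
\end{lemma}

\begin{proof}
Take the forest of Lemma \ref{lem:tw}(c), in which every node has at most $h=O(\log n)$ ancestors. Let $t_a\in D_a$ be an ancestor of all of $D_a$. The \emph{bundles anchored at} a node $z$ are the singletons $\{a\}$ with $t_a=z$, together with the sets
\[
P(z,i)=\{a: z\text{ is an ancestor of }t_a\text{ and }d(z,K_a)\le i\},\qquad 0\le i\le\rho.
\]
Each node anchors $O(\rho)$ bundles, and each index lies in $O(h\rho)$ bundles.

We claim that $\Lambda(v)$ is a union of bundles anchored at ancestors of $v$. Let $a\in\Lambda(v)$, and take a shortest path from $v$ to $K_a$, ending at $u$. Some node $z$ of this path is an ancestor of the whole path. Both $z$ and $t_a$ are ancestors of $u$, so one is an ancestor of the other. If $t_a$ is an ancestor of $z$, then $\{a\}$ is anchored at an ancestor of $v$. Otherwise $a\in P(z,\rho-d(v,z))\subseteq\Lambda(v)$. This proves the claim. Fix such a representation for each $v$.

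Call an ordered pair $(P,Q)$ of bundles a \emph{link} if, for some $v$, both occur in the representation of $\Lambda(v)$ and $\tp(\Lambda(v))\in Q$. In that case $\tp(\Lambda(v))=\tp(Q)$. So the union belonging to $b$ is covered by the first entries of the links with $\tp(Q)=b$. The sum in the lemma is therefore at most the sum of $w(P)$ over all links $(P,Q)$.

Every link satisfies both
\[
w(P)\le p(P)\qquad\text{and}\qquad w(P)\le w(\Lambda(v))\le p(\tp(\Lambda(v)))\le p(Q).
\]
Its two anchors are ancestors of the same node. Charge the link to the bundle with the deeper anchor, breaking ties arbitrarily. A bundle $P$ is charged $O(h\rho)$ times, each time by at most $p(P)$. The lemma follows since $\sum_Pp(P)=O(h\rho)\cdot p(\mathcal A)$.
\end{proof}

Priorities of small total value come from standard derandomization tools.

\begin{lemma}\label{lem:priority}
Suppose that the total weight $W$ is polynomial in $n$, that the family has at most $n$ sets, and that each set is known to some machine. Then a priority function of total value $O(W\log^2n)$ can be computed deterministically in $O(1)$ rounds on these machines.
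\end{lemma}

\begin{proof}
Let $Q$ be a power of two with $4W\le Q<8W$, and identify $\{0,\dots,Q-1\}$ with the field $\mathbb F_Q$. Using prefix sums, give the elements $a$ disjoint intervals of $w(a)$ \emph{points} in this range, and inform all copies of each element. A \emph{seed} $(\alpha,\beta)\in\mathbb F_Q^2$ defines the bijection $g(x)=\alpha x+\beta$ if $\alpha\neq0$, and $g(x)=x$ otherwise. The \emph{score} of a point $x$ is $\lfloor5Q/(g(x)+1)\rfloor$, where $g(x)$ is read as an integer. For every seed, the scores sum to $O(W\log n)$.

Call a seed \emph{good} for a set of weight $\ell$ if one of its $\ell$ points has score at least $\ell$, that is, if $g(x)<\lfloor5Q/\ell\rfloor$ for one of them. If this threshold is at least $Q$, all seeds are good. Otherwise, for a random seed, the values $\alpha x+\beta$ are uniform and pairwise independent, and the expected number of them below the threshold is at least 4. By Chebyshev's inequality, the probability that there is none is at most $1/4$. Since also $\Pr[\alpha=0]\le1/4$, at least half of the seeds are good.

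There are explicit constant-degree expanders on $Q^2$ vertices in which a $t$-step random walk from a uniform vertex avoids any given half of the vertices with probability $2^{-\Omega(t)}$; see \cite{aks,hlw}. Take such a walk on the seeds, with $t=O(\log n)$ large enough. It is described by $O(\log n)$ random bits, and for each set it contains no good seed with probability less than $1/n$. The expected number of failing sets is thus below 1.

We find a walk with no failing set by the method of conditional expectations, implemented as in \cite{cps}. Fix $\lfloor\frac\delta2\log_2n\rfloor$ bits at a time. For each value of the next bits, every machine computes the conditional expected number of failures among its own sets. These vectors are added up along a tree of fan-in $n^{\delta/2}$, and a value with the smallest sum is broadcast. All bits are fixed after $O(1)$ rounds. Finally, let $p(a)$ be the maximum of $w(a)$ and all scores of points of $a$ under the seeds of the walk.
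\end{proof}

\begin{lemma}\label{lem:cover}
The algorithm computes a set $Z$ of size $O(N\log^{13}n/B)$ and an $r$-cover of $H-Z$ by induced subgraphs. It takes $O(\log r)$ low-space \mpc rounds and $O(n+N\log^{12}n)$ words of global memory.
\end{lemma}

\begin{proof}
Consider one iteration of Step 2. If $d(v,x)\le2\rho$, then some node $u$ is within distance $\rho$ of both. Then $c(u)\in\Lambda(v)$ and $x\in X_{c(u)}$, so $N^{2\rho}(v)\subseteq X'_{c'(v)}$. After $Z$ grows, every surviving path of length at most $2\rho$ from $v$ lies in the new home cluster of $v$. Hence Step 2c gives a $2\rho$-cover by induced subgraphs. After the last iteration, it is in particular an $r$-cover.

We now bound the total size. We have $w_0(V(H'))=O(N)$ and $\rho=O(\log n)$. Apply Lemma \ref{lem:merge} with one index $a$ per node and with both $K_a$ and $D_a$ equal to $\{a\}$. Together with Lemma \ref{lem:priority}, this gives
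\[
\sum_aw_1(a)=\sum_aw_0(X_a)=O(N\log^6n).
\]
For Step 2b, let $D_a$ consist of all nodes $u$ with $a=\tp(N^i(u))$ for some $0\le i\le\rho$, under the priorities of Step 2a. Then $K_a\subseteq D_a$, and each node lies in at most $\rho+1$ of these sets. Each $D_a$ is connected: if $a=\tp(N^i(u))$ and $u'$ follows $u$ on a shortest path to $a$, then $a\in N^{i-1}(u')\subseteq N^i(u)$, and so $u'\in D_a$. A second application of the two lemmas gives
\begin{equation}\label{eq:size}
\sum_bw_0(X'_b)\le\sum_bw_1\Big(\bigcup_{v:\,c'(v)=b}\Lambda(v)\Big)=O(N\log^{12}n).
\end{equation}
This bound does not depend on the size of the previous cover, so the overhead does not accumulate. Step 1 freezes $O(N/B)$ nodes, and each of the $O(\log r)$ iterations freezes $O(N\log^{12}n/B)$ more.

It remains to implement an iteration in $O(1)$ rounds. The machine with the home cluster of $v$ knows $N^\rho(v)$. It computes $c(v)$ once priorities have been copied into the clusters, and $\Lambda(v)$ once labels have been copied. Each $\Lambda(v)$ has at most $B$ elements, so a cluster produces $O(B^2)$ words. We compute these output sizes first and repack the clusters accordingly. Sorting the pairs $(a,v)$ with $a\in\Lambda(v)$ yields the sets $X_a$ and their weights.

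In Step 2b, we form the pairs $(a,c'(v))$ with $a\in\Lambda(v)$ and remove duplicates. For each remaining pair $(a,b)$, we copy $X_a$ with its adjacency lists to $X'_b$, and again remove duplicates. By \eqref{eq:size}, this fits in global memory. Finally, $X_a\subseteq N^{2\rho}(a)$ implies $X'_b\subseteq N^{6\rho}(b)$. Balls of radius $\rho$ have at most $B$ nodes, so $|X'_b|\le B^6$. With its adjacency lists, $X'_b$ takes $O(B^7)$ words and fits on one machine.
\end{proof}

\subsection{Decomposition Stage}\label{sec:mpcpeel}

As in \cite{ggj,lu}, we begin with a few ordinary peeling steps to free global memory. Choose $T=O(\log n)$ with $(1-\frac1{8s})^Tn<1$. Choose $r=O(\log n)$ larger than the \local runtimes of Lemmas \ref{lem:peel} and \ref{lem:color} for this $T$.

\begin{enumerate}
\item Perform $O(\log\log n)$ peeling steps on the input graph with no frozen nodes, so that the remainder $G_1$ has at most $n/\log^{12}n$ nodes.
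\item For phases $i=1,2,\dots$, while $G_i$ is nonempty:
\begin{enumerate}
\item Compute a set $Z_i$ and an $r$-cover of $G_i-Z_i$ with Lemma \ref{lem:cover}. Keep the cover for the coloring stage.
\item Simulate $T$ peeling steps on $G_i$ with $Z_i$ frozen. Let $G_{i+1}$ be the remainder.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:mpcpeel}
The decomposition stage has $O(1)$ phases. It takes $O(\log\log n)$ low-space \mpc rounds and $O(n)$ words of global memory.
\end{lemma}

\begin{proof}
Lemma \ref{lem:peel} shows that $O(\log\log n)$ peeling steps suffice in Step 1. All pockets lie in the subgraph induced by the nodes of current degree at most $k+s$. Balls of radius $s$ in this subgraph have constant size. So each of these steps takes $O(1)$ rounds and $O(n)$ words.

By Lemma \ref{lem:cover}, Step 2a takes $O(\log\log n)$ rounds and $O(n)$ words. In Step 2b, we attach to each copy of a node its degree in $G_i$. By Lemma \ref{lem:peel} and Remark \ref{rem:sim}, the home cluster of a node then determines whether it is peeled, and if so its layer and its pocket. By Lemma \ref{lem:peel} and the choice of $T$,
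\[
|V(G_{i+1})|\le8s|Z_i|\le|V(G_i)|\cdot n^{-\delta/9}.
\]
Hence there are at most $\lceil9/\delta\rceil$ phases, and all covers together take $O(n)$ words.
\end{proof}

\subsection{Coloring Stage}\label{sec:mpccolor}

\begin{enumerate}
\item Go through the phases in reverse order. In phase $i$, extend the coloring of $G_{i+1}$ to $G_i$ by simulating the algorithm of Section \ref{sec:color} on the stored cover.
\item Extend the coloring of $G_1$ to the input graph by running the same algorithm round by round.
\end{enumerate}

\begin{lemma}\label{lem:mpccolor}
The coloring stage finds a list coloring of the input graph in $O(\log\log n)$ low-space \mpc rounds with $O(n)$ words of global memory.
\end{lemma}

\begin{proof}
The last remainder is empty, so the coloring is correct by Lemma \ref{lem:color}. In phase $i$, deleting the colors of neighbors in $G_{i+1}$ from the lists is one aggregation over the edges. The rest of the algorithm involves only nodes peeled in this phase, and these lie outside $Z_i$. It is therefore a \local algorithm on $G_i-Z_i$ with fewer than $r$ rounds. Its input is a layer, a pocket and a list for each node, which take $O(1)$ words. We copy this input into the clusters and apply Remark \ref{rem:sim}. So a phase takes $O(1)$ rounds.

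Step 2 handles $O(\log\log n)$ layers. Each of their nodes has at most $k+s$ neighbors that were not peeled before it, and it needs information only from these. Linial's algorithm and the recoloring of pockets thus use $O(1)$ words per node. The step takes $O(\log\log n+\log^*n)$ rounds.
\end{proof}

\subsection{One Color Fewer}

A short reduction shows that the spare color is needed, whether or not the algorithm is component-stable.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and assume the 1 vs.\ 2 cycle conjecture. No low-space \mpc algorithm with polynomial global memory $(k+1)$-colors graphs of treewidth at most $k$ with high probability in $o(\log n)$ rounds.
\end{theorem}

\begin{proof}
Given one cycle or two cycles of equal length, pick edges $e$ and $f$ independently and uniformly at random. Delete $f$ and subdivide every remaining edge other than $e$ once. Then add a clique of $k-1$ nodes and join it to all other nodes.

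One cycle turns into a path, so the resulting graph has treewidth at most $k$. With two cycles, $e$ and $f$ lie on different cycles with probability $1/2$. The cycle through $e$ then becomes odd, and the resulting graph has no $(k+1)$-coloring.

Run the supposed algorithm on this graph, stopping it if it exceeds its time or memory bounds. Check in $O(1)$ rounds whether it has produced a proper $(k+1)$-coloring. The check passes with high probability for one cycle, and with probability at most $1/2$ for two. So $O(\log n)$ parallel repetitions distinguish the two inputs in $o(\log n)$ rounds.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{abbe} P. Aboulker, M. Bonamy, N. Bousquet and L. Esperet. Distributed coloring in sparse graphs with fewer colors. In \emph{PODC}, 2018.

\bibitem{aks} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Deterministic simulation in LOGSPACE. In \emph{STOC}, 1987.

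\bibitem{at} N. Alon and M. Tarsi. Colorings and orientations of graphs. \emph{Combinatorica} 12, 1992.

\bibitem{ap} B. Awerbuch and D. Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{be} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing} 22, 2010.

\bibitem{bodlaender} H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.

\bibitem{bghk} H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. \emph{J. Algorithms} 18, 1995.

\bibitem{bfhr} N. Bousquet, L. Feuilloley, M. Heinrich and M. Rabie. Distributed recoloring of interval and chordal graphs. In \emph{OPODIS}, 2021.

\bibitem{cps} K. Censor-Hillel, M. Parter and G. Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. In \emph{DISC}, 2017.

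\bibitem{cp} Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. In \emph{FOCS}, 2017.

\bibitem{cn} N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.} 14, 1985.

\bibitem{cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.} 55, 1997.

\bibitem{cdp} A. Czumaj, P. Davies and M. Parter. Component stability in low-space massively parallel computation. In \emph{PODC}, 2021. arXiv:2106.01880.

\bibitem{gg} M. Ghaffari and C. Grunau. Density-dependent graph orientation and coloring in scalable MPC. In \emph{PODC}, 2025. arXiv:2603.10639.

\bibitem{ggj} M. Ghaffari, C. Grunau and C. Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. In \emph{DISC}, 2020. arXiv:2002.09610.

\bibitem{gku} M. Ghaffari, F. Kuhn and J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. In \emph{FOCS}, 2019.

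\bibitem{goodrich} M. T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J. Comput.} 29, 1999.

\bibitem{gsz} M. T. Goodrich, N. Sitchinava and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{glmpu} C. Grunau, R. Latypov, Y. Maus, S. Pai and J. Uitto. Conditionally optimal parallel coloring of forests. In \emph{DISC}, 2023. arXiv:2308.00355.

\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{ksv} H. Karloff, S. Suri and S. Vassilvitskii. A model of computation for MapReduce. In \emph{SODA}, 2010.

\bibitem{kz} C. Konrad and V. Zamaraev. Distributed minimum vertex coloring and maximum independent set in chordal graphs. In \emph{MFCS}, 2019.

\bibitem{lu} R. Latypov and J. Uitto. Coloring trees in massively parallel computation. arXiv:2105.13980, 2021.

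\bibitem{lw} C. Lenzen and R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. In \emph{PODC}, 2010.

\bibitem{linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.

\bibitem{mr} G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In \emph{FOCS}, 1985.

\bibitem{mps} S. Mitrovi\'c, T. Pan and W.-H. Sheu. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

\bibitem{mpt} B. Moore, L. Postle and L. Turner. Local Hadwiger's conjecture. arXiv preprint, 2022.

\bibitem{postle} L. Postle. Linear-time and efficient distributed algorithms for list coloring graphs on surfaces. In \emph{FOCS}, 2019.

\bibitem{pw} A. Prowse and D. R. Woodall. Choosability of powers of circuits. \emph{Graphs and Combinatorics} 19, 2003.

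\end{thebibliography}

\end{document}
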